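# The recall rate of locality sensitive hashing on arbitrary datasets: tight variance and tail bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recall rate of a locality sensitive hashing (LSH) index is the fraction of the pairs at distance $r$ that it finds. Lu, Wang, Xiao and Song bounded the variance of a proxy for this rate, and passed to the rate itself by an approximation. We analyze the true rate, for every dataset and every LSH family whose collision probability depends only on distance. Let $\alpha$ be the expected recall and $\beta$ the collision probability of one table. Let $\Gamma$ be the probability that a table which finds one random pair also finds a second, independently chosen one. We show that (1) the variance is at most $\alpha(1-\alpha)\Gamma$, and it equals $\Gamma-\beta$ up to factors depending only on $\alpha$ if $\beta\le1/5$ and each table uses $k\ge2$ functions; (2) the recall falls $t$ below its mean with probability at most $\exp(-g(\alpha)(1-\beta)t^2/\Gamma)$, where $g(\alpha)\ge2$ is Hoeffding's constant for independent trials. The constants $\alpha(1-\alpha)$ and $g(\alpha)$ are optimal. For the standard Euclidean family, a large dataset does not by itself give a small variance. We describe a variant whose variance tends to zero uniformly over all datasets as $k$ and the number of pairs grow. At fixed relative bucket width and target recall, it uses $1+o(1)$ times as many tables.

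*Keywords:* Locality sensitive hashing; Recall rate; Variance; Concentration inequalities; Randomized algorithms

## 1. Introduction

Locality sensitive hashing, introduced by Indyk and Motwani [10], is a standard method for near neighbor search in high dimensions. An index consists of $\ell$ tables, each keyed by $k$ independent functions from a family $\mathcal H$. A pair of points is found if both receive the same key in some table. If one function makes a pair at distance $r$ collide with probability $p$, then one table and the whole index find that pair with probabilities

$$\beta=p^k,\qquad \alpha=1-(1-\beta)^\ell . \tag{1}$$

A user builds one index and runs all queries on it. The quantity observed is the *recall rate* $R$, the fraction of the $N$ pairs at distance $r$ that this index finds. Its expectation is $\alpha$. However, all pairs share the same functions, so Equation (1) does not say whether $R$ is close to $\alpha$. Wang et al. [19] drew attention to this gap.

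Lu, Wang, Xiao and Song [14] proposed an explanation for the agreement seen in experiments. Let $X$ be the recall rate of a single function, and let $X_{i,j}$ be independent copies of it. Their main result for arbitrary datasets, Theorem 2 of [14], is

$$\operatorname{Var}Y\le-\ln(1-\alpha)\,\gamma^k,\qquad Y=1-\prod_{j=1}^{\ell}\Big(1-\prod_{i=1}^kX_{i,j}\Big),\qquad \gamma=\frac{\mathbb EX^2}{\mathbb EX}. \tag{2}$$

(We give $\gamma$ as it is used in their proof.) The variable $Y$ is a proxy for $R$, and the two are connected in [14] by an independence approximation. For random datasets, they also prove a high-dimensional limit for one function with a normalized projection vector.

Other work on recall addresses different questions. Pagh [17], Ahle [1] and Wei [20] eliminate false negatives by replacing independent tables with other constructions. Loh and Lee [13] obtain per-query guarantees for another index through Markov's inequality, and note that the failures of different queries remain dependent. Mou and Wang [16] use the dispersion of the data to bound the running time of LSH.

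The closest probabilistic results known to us are those of Gieringer and Last [7] on the measure of a union of random sets. They apply to a Poisson number of tables, and in our notation their exponential bounds have variance factor $\alpha\Gamma$. Read-$k$ inequalities [4,6] give nothing useful here, because every table influences every pair.

In this paper we work with $R$ itself. The parameter that replaces $\gamma^k$ is the *overlap* $\Gamma$, defined in Section 2. For every dataset and all $k$ and $\ell$, Theorems 4 and 5 give

$$\operatorname{Var}R\le\alpha(1-\alpha)\Gamma,\qquad \Pr[R\le\alpha-t]\le\exp\Big(-\frac{g(\alpha)(1-\beta)t^2}{\Gamma}\Big). \tag{3}$$

Apart from the factor $1-\beta$, these are the classical bounds for an average of $1/\Gamma$ independent trials. Neither $\alpha(1-\alpha)$ nor $g(\alpha)$ can be improved. When $k\ge2$ and $\beta\le1/5$, we also determine the variance on each individual dataset, up to a factor depending only on $\alpha$.

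The same calculation improves the constant in (2) to $\alpha(1-\alpha)$, a factor of more than 25 at $\alpha=0.9$. It also shows that $\operatorname{Var}Y$ is always a *lower* bound for $\operatorname{Var}R$. In fact no bound of the form $\operatorname{Var}R=O(\gamma^k+1/N)$ holds, even for the Euclidean family of [3].

For that family, with bucket width proportional to $r$ and $\alpha$ bounded away from 0 and 1, we characterize the sequences of datasets on which the variance vanishes as $k\to\infty$. We find its order on widely spread random datasets when the dimension is at least a constant multiple of $k$. Finally, we show that a little noise in the hash function gives concentration on *every* dataset, once $k$ and $N$ are large.

Section 2 fixes notation. Section 3 estimates $\Gamma$ for $l_2$ distance and introduces the noisy family. Section 4 proves the general bounds, applies them, and shows that they are sharp. Section 5 concludes.

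## 2. Preliminaries

The dataset $\mathcal D$ is finite and is fixed before the index is drawn. Let $\mathcal D_r$ be the set of its $N\ge1$ unordered pairs at distance $r$. We assume that each of them collides under a random $h\in\mathcal H$ with the same probability $p\in(0,1)$. For $x,y\in\mathcal D_r$, let $s(x,y)$ be the probability that both pairs collide under $h$. The symbol $\mathbb E_{x,y}$ denotes the average over all $N^2$ choices, including $x=y$.

**Definition 1.** The *overlap* at $x$ and the overlap of the dataset are

$$\Gamma_x=\frac1N\sum_{y\in\mathcal D_r}\Big(\frac{s(x,y)}p\Big)^k,\qquad \Gamma=\frac1N\sum_{x\in\mathcal D_r}\Gamma_x .$$

If $Z$ is the recall rate of one table, then $\mathbb EZ=\beta$ and $\mathbb EZ^2=\beta\Gamma$. We also use the correlation between the events that one table finds $x$ and that it finds $y$, together with its average:

$$\rho(x,y)=\frac{s(x,y)^k-\beta^2}{\beta(1-\beta)},\qquad \kappa=\mathbb E_{x,y}\,\rho=\frac{\Gamma-\beta}{1-\beta}=\frac{\operatorname{Var}Z}{\beta(1-\beta)} . \tag{4}$$

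Put $\nu=\beta/(1-\beta)$, $\lambda=-\ln(1-\alpha)$ and $v=\operatorname{Var}X=\mathbb E_{x,y}s-p^2$. Note that $\lambda=\ell\ln(1+\nu)\le\ell\nu$. Since $\gamma=\mathbb E_{x,y}s/p$, Jensen's inequality gives $\gamma^k\le\Gamma$.

**$l_2$ distance.** The family of Datar et al. [3] consists of the functions $h(o)=\lfloor(a\cdot o+b)/w\rfloor$, where $a$ is a standard Gaussian vector in $\mathbb R^n$ and $b$ is uniform in $[0,w)$. Let $\tau(t)=(1-|t|/w)_+$, and let $G$ be a standard normal variable with density $\varphi$. Then

$$p=p(r)=\mathbb E\,\tau(rG)=\frac2r\int_0^w\varphi(t/r)(1-t/w)\,dt . \tag{5}$$

Thus $p(r)$ decreases with $r$, while $rp(r)$ increases.

## 3. The analysis of $\Gamma$ for $l_2$ distance

We first estimate $s(x,y)$ for two arbitrary pairs. We then average the estimate over a dataset, and use it to design a family whose overlap is small on all large datasets.

### 3.1. Joint collision probability

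Define the distance between two pairs $x=\{q,o\}$ and $y=\{q',o'\}$ by

$$\Delta(x,y)=\min\big\{\max(\|q-q'\|,\|o-o'\|),\ \max(\|q-o'\|,\|o-q'\|)\big\}.$$

**Lemma 1.** *Let $\eta=1-e^{-w^2/(8r^2)}$ and $c=\eta^2\min(r,w)/(40w)$. In every dimension, any two pairs of length $r$ satisfy*

$$c\min(\Delta/r,1)\le p-s(x,y)\le\Delta/w .$$

**Proof.** The probability that exactly one of the pairs collides is $2(p-s)$. This event requires $h$ to separate two matched endpoints. Points at distance at most $\Delta$ are separated with probability at most $\Delta\,\mathbb E|G|/w\le\Delta/w$, which gives the upper bound.

For the lower bound, assume $\Delta>0$. Label the endpoints so that $u=q-o$ and $u'=q'-o'$ satisfy $u\cdot u'\ge0$, and let $z$ be the difference of the midpoints. Then

$$\Delta\le\|z\|+\tfrac12\|u-u'\|,\qquad \|u+u'\|\ge\|u-u'\| .$$

Put $U=|a\cdot u|$, $U'=|a\cdot u'|$ and $T=\operatorname{dist}(a\cdot z,w\mathbb Z)$. The event $E=\{U,U'\le w/2\}$ occurs whenever the projection of $a$ onto the span of $u,u'$ has norm at most $w/(2r)$. This span has dimension at most two, so $\Pr[E]\ge\eta$.

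Fix $a\in E$. The offsets $b$ that separate $x$, and those that separate $y$, form two arcs of the circle $\mathbb R/w\mathbb Z$. Their lengths are $U$ and $U'$, and their centers are at distance $T$. Each covers at most half of the circle, so their symmetric difference has length

$$W=\max\{|U-U'|,\ \min(2T,U+U')\}.$$

Let $m=\min(\Delta,r,w)$ and $t=\eta m/10$. We use the bound $\Pr[|G|\le\xi]\le\xi$ in two cases.

*Case 1: $\|u-u'\|\ge\Delta$.* Since $|U-U'|=\min\{|a\cdot(u-u')|,|a\cdot(u+u')|\}$, we have $\Pr[|U-U'|\le t]\le2t/\Delta\le\eta/2$.

*Case 2: $\|u-u'\|<\Delta$.* Now $\|z\|\ge\Delta/2$. A unimodal density $f$ satisfies $\sum_jf(\xi+jw)\le1/w+\max f$, as one sees by counting lattice points in its level sets. Hence $\Pr[T\le t]\le2t/w+t/\|z\|\le4t/m$. Also $\Pr[U\le t]\le t/m$. These two bounds sum to $\eta/2$.

In both cases, with probability at least $\eta/2$ the event $E$ holds and $W\ge t$. Therefore $2(p-s)\ge\eta t/(2w)$, that is, $p-s\ge\eta^2m/(40w)$. Finally, $m\ge\min(r,w)\min(\Delta/r,1)$. □

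### 3.2. Relation between $\Gamma$ and the dataset

Let $\chi=u\cdot u'/r^2$ be the cosine of the angle between two pairs. We use Mehler's identity: for standard normal variables $G,G'$ with correlation $\chi$, the orthonormal Hermite polynomials satisfy $\mathbb EH_i(G)H_j(G')=\delta_{ij}\chi^i$. Since $\tau$ is even, it gives

$$K(\chi):=\operatorname{Cov}\big(\tau(a\cdot u),\tau(a\cdot u')\big)=\sum_{j\ge1}B_j\chi^{2j},\qquad B_j\ge0 .$$

Here $\sum_jB_j=\operatorname{Var}\tau(rG)\le p(1-p)$. Moreover $B_1=\frac12\operatorname{Cov}(\tau(rG),G^2)^2>0$, because $\tau(rG)$ is a nonconstant, nonincreasing function of $G^2$. Consequently

$$B_1\chi^2\le K(\chi)\le p(1-p)\chi^2 . \tag{6}$$

The constants $c$ and $B_1$ depend only on $w/r$. Let $Q(\delta)$ be the fraction of $(x,y)\in\mathcal D_r^2$ with $\Delta(x,y)\le\delta$.

**Theorem 1.** *For every Euclidean dataset and $0\le\delta\le r$,*

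$$\Big(1-\frac{\delta}{pw}\Big)_+^kQ(\delta)\le\Gamma\le Q(\delta)+e^{-ck\delta/r}. \tag{7}$$

*Furthermore, $\Gamma\le4v/B_1+e^{-ck/2}$.*

**Proof.** Lemma 1 gives $(1-\Delta/(pw))_+\le s/p\le e^{-c\min(\Delta/r,1)}$. Taking $k$th powers and averaging proves (7).

Next, $\mathbb E[X\mid a]$ is the average of $\tau(a\cdot u)$ over the pairs. By (6),

$$v\ge\operatorname{Var}\mathbb E[X\mid a]=\mathbb E_{x,y}K(\chi)\ge B_1\mathbb E_{x,y}\chi^2 .$$

So at most a fraction $4v/B_1$ of the $(x,y)$ have $|\chi|>1/2$. The others satisfy $\|u\pm u'\|\ge r$, and hence $\Delta\ge r/2$. For them, $(s/p)^k\le e^{-ck/2}$. □

For random data we follow the model of [14], with uniform directions and an unbounded region. Precisely, take $N$ independent pairs of length $r$ with uniformly random directions and with midpoints $Lg_1,\dots,Lg_N$. The $g_i$ are independent standard Gaussian vectors, independent of the directions, and we let $L\to\infty$. For each $L>0$, these are almost surely the only pairs at distance exactly $r$.

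**Theorem 2.** *Let $n\ge3$, $N\ge2$, $\beta\le1/2$ and $k\le pn/(4(1-p))$. In the random model,*

$$\lim_{L\to\infty}\mathbb E_{\mathcal D}\,\kappa=\Theta\Big(\frac1N+\frac{\beta k}n\Big),$$

*with constants depending only on $w/r$.*

**Proof.** For $x\ne y$, the component of $z$ orthogonal to $u,u'$ almost surely has norm tending to infinity. Given $a\cdot u$ and $a\cdot u'$, the law of $a\cdot z$ modulo $w$ therefore tends to the uniform law in total variation. As $b$ is uniform, the two shifted midpoints become independent and uniform modulo $w$. Thus $s(x,y)\to p^2+K(\chi)$, and bounded convergence gives

$$\lim_{L\to\infty}\mathbb E_{\mathcal D}\,\kappa=\frac1N+\Big(1-\frac1N\Big)\nu\,\mathbb E\big[(1+K(\chi)/p^2)^k-1\big].$$

Since $\mathbb E\chi^2=1/n$, the last expectation is at least $B_1k/(p^2n)$ by (6).

For the upper bound put $B=(1-p)/p$. The moments $\mathbb E\chi^{2j}=(2j-1)!!/(n(n+2)\cdots(n+2j-2))$ are at most those of $G/\sqrt n$. As $2Bk/n\le1/2$, the same expectation is at most

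$$\mathbb Ee^{Bk\chi^2}-1\le(1-2Bk/n)^{-1/2}-1\le2Bk/n .$$

Since $\beta\le\nu\le2\beta$, the theorem follows. □

### 3.3. A noisy LSH family for $l_2$ distance

By Theorem 1, when $k$ is large a large overlap comes from pairs that nearly coincide. We can separate such pairs at little cost. For $0<\varepsilon\le1$, let $\mathcal H_\varepsilon$ consist of the functions

$$h(o)=\Big\lfloor\frac{a\cdot o+b+\varepsilon r\,\xi_o}{w}\Big\rfloor ,$$

where the $\xi_o$ are standard normal, independent over points and over functions. The noise is drawn once, when the keys of a point are computed.

Perturbations of queries and of hash values have been used before to save tables [18,15]. Here the purpose is to decorrelate pairs. This works because the gain is of first order in $\varepsilon$, while the loss in collision probability is of second order.

**Theorem 3.** *There is $c'>0$, depending only on $w/r$, such that under $\mathcal H_\varepsilon$ every dataset satisfies*

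$$\max_x\Gamma_x\le1/N+e^{-c'\varepsilon k}.$$

*No two points have a larger collision probability than under the standard family. If the standard index has parameters $k,\ell,\beta,\alpha$, then $\ell'=\lceil\ell e^{\varepsilon^2k}/(1-\beta)\rceil$ tables from $\mathcal H_\varepsilon$, with the same $k$, have expected recall at least $\alpha$.*

**Proof.** On $\mathcal D$, the family $\mathcal H_\varepsilon$ is the standard family applied to the points $(o,\varepsilon re_o)\in\mathbb R^{n+|\mathcal D|}$, where the $e_o$ are orthonormal. This map adds $2\varepsilon^2r^2$ to every nonzero squared distance, so collision probabilities do not increase.

The pairs of $\mathcal D_r$ now have length $r'=r\sqrt{1+2\varepsilon^2}\le\sqrt3\,r$. Any matching between two distinct pairs matches two distinct points, so $\Delta\ge\sqrt2\,\varepsilon r\ge\varepsilon r'/2$. Apply Lemma 1 with length $r'$, and let $c'$ be half the minimum of its constant over $r'\in[r,\sqrt3r]$. Every term of $\Gamma_x$ with $y\ne x$ is then at most $e^{-c'\varepsilon k}$.

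By (5), $p(r')\ge p\,r/r'$. Hence $\beta':=p(r')^k\ge\beta e^{-\varepsilon^2k}$, and

$$(1-\beta')^{\ell'}\le e^{-\beta'\ell'}\le e^{-\ell\nu}\le e^{-\lambda}=1-\alpha .\qquad\square$$

## 4. The relation between $R$ and $\Gamma$ for arbitrary datasets

Sections 4.1 and 4.2 apply to any family satisfying the assumption of Section 2. We return to $l_2$ distance in Section 4.3.

### 4.1. Relation between $\operatorname{Var}R$ and $\Gamma$

**Theorem 4.** *For every dataset and all $k,\ell\ge1$,*

$$\lambda(1-\alpha)^2\kappa\le\operatorname{Var}R\le\alpha(1-\alpha)\Gamma . \tag{8}$$

*If $k\ge2$ and $\beta\le1/5$, then also*

$$\operatorname{Var}R\le\Big(1+\frac4{\ln(1/\beta)}\Big)\alpha(1-\alpha)\,\kappa . \tag{9}$$

**Proof.** We start with the usual second moment computation for coverage processes [8]. One table misses both $x$ and $y$ with probability $1-2\beta+s^k=(1-\beta)^2(1+\nu\rho)$. In particular $1+\nu\rho\ge0$. The tables are independent and $(1+\nu)^\ell=1/(1-\alpha)$, so

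$$\operatorname{Var}R=(1-\alpha)^2\,\mathbb E_{x,y}\big[(1+\nu\rho)^\ell-1\big]=\alpha(1-\alpha)\,\mathbb E_{x,y}\Phi(\rho), \tag{10}$$

where

$$\Phi(\rho)=\frac{(1+\nu\rho)^\ell-1}{(1+\nu)^\ell-1}=\sum_{j=1}^\ell\omega_j\rho^j,\qquad\omega_j\ge0,\quad\sum_j\omega_j=1 .$$

Bernoulli's inequality in (10) gives $\operatorname{Var}R\ge(1-\alpha)^2\ell\nu\kappa\ge\lambda(1-\alpha)^2\kappa$.

We have $\Phi(\rho)\le0$ when $\rho\le0$ and $1+\nu\rho\ge0$, and $\Phi(\rho)\le\rho$ when $0\le\rho\le1$. Also $\rho\le s^k/\beta$, because $s^k\le\beta$. So $\Phi(\rho)\le(s/p)^k$ in all cases, which completes (8).

To prove (9) we must control the negative correlations, since they may cancel positive ones in $\kappa$. As $|\rho|\le1$, we have $\Phi(\rho)\le\omega_1\rho+(1-\omega_1)\rho^2$. It is therefore enough to show

$$\mathbb E_{x,y}\rho^2\le C\kappa,\qquad C=1+4/\ln(1/\beta). \tag{11}$$

Let $\zeta=(s-p^2)/(p(1-p))\in[-1,1]$. The binomial theorem gives

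$$\rho=\sum_{i=1}^k\mu_i\zeta^i,\qquad\mu_i=\binom ki\frac{p^{k-i}(1-p)^i}{1-\beta},\qquad\sum_i\mu_i=1 .$$

Put $\psi=\rho-\mu_1\zeta$. Since $\mathbb E_{x,y}\zeta=v/(p(1-p))\ge0$, we have $\mathbb E_{x,y}\psi\le\kappa$. We show that $\rho^2\le C\psi$ pointwise.

*Case 1: $\zeta\ge0$.* Here $\mu_2\zeta^2\le\psi\le1-\mu_1$. By convexity of the square,

$$\rho^2\le\mu_1\zeta^2+\frac{\psi^2}{1-\mu_1}\le\Big(1+\frac{\mu_1}{\mu_2}\Big)\psi .$$

Using $(1-p)/p\ge\ln(1/p)$ and $k\ge2$, we get

$$\frac{\mu_1}{\mu_2}=\frac{2p}{(k-1)(1-p)}\le\frac{4}{\ln(1/\beta)} .$$

*Case 2: $\zeta<0$.* Let $\sigma=s/p^2\in[0,1)$. Then $\rho=\nu(\sigma^k-1)$ and $\psi=\nu(\sigma^k-1+k(1-\sigma))$. Bernoulli's inequality with exponent $k/2\ge1$ gives $k(1-\sigma)\ge2(1-\sigma^{k/2})$. Hence

$$\psi\ge\nu(1-\sigma^{k/2})^2\ge\nu(1-\sigma^k)^2/4 .$$

Since $\nu\le1/4$, we obtain $\rho^2\le4\nu\psi\le\psi$.

Averaging proves (11). □

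Thus, under the conditions of (9), $\operatorname{Var}R$ agrees with $\ell\operatorname{Var}Z$ up to factors depending only on $\alpha$, however small these variances are.

The proof also locates the proxy $Y$ of [14]. By independence,

$$\operatorname{Var}Y=\big(1-2\beta+(\mathbb EX^2)^k\big)^\ell-(1-\beta)^{2\ell}.$$

This is (10) with $s$ replaced by its average $\mathbb EX^2=p\gamma$. The function $s\mapsto(1-2\beta+s^k)^\ell$ is convex on the interval where $s\ge0$ and its base is nonnegative. Jensen's inequality and the bound $\Phi(\rho)\le(s/p)^k$ now give

$$\operatorname{Var}Y\le\operatorname{Var}R,\qquad\operatorname{Var}Y\le\alpha(1-\alpha)\gamma^k .$$

### 4.2. Relation between the lower tail of $R$ and $\Gamma$

The tail bound rests on a Hölder-type inequality for an arbitrary random set. Conditioning on $x\in A$ and applying Jensen's inequality is an idea from Janson [11], and the induction over independent coordinates follows Finner [4]. Unlike in Finner's inequality, the exponents here are conditional mean sizes, and every function may depend on every coordinate.

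**Lemma 2.** *Let $A_1,\dots,A_\ell$ be independent copies of a random subset $A$ of a finite set. For each element $x$, suppose that $\beta_x=\Pr[x\in A]\in(0,1)$, and put*

$$m_x=\mathbb E\big[\,|A|\ \big|\ x\in A\big],\qquad d_x=\frac{m_x}{1-\beta_x},\qquad I_x=(\mathbf 1[x\in A_j])_{j\le\ell}.$$

*If the functions $F_x:\{0,1\}^\ell\to(0,\infty)$ are nonincreasing in every coordinate, then*

$$\mathbb E\prod_xF_x(I_x)\le\prod_x\big(\mathbb EF_x(I_x)^{d_x}\big)^{1/d_x}.$$

**Proof.** First let $\ell=1$. By scaling, assume $F_x(0)=1$ and $F_x(1)=e^{-f_x}$ with $f_x\ge0$. For nonempty $A$, the inequality of arithmetic and geometric means gives

$$\prod_{x\in A}e^{-f_x}\le\frac1{|A|}\sum_{x\in A}e^{-|A|f_x}=1-\sum_{x\in A}\int_0^{f_x}e^{-|A|u}\,du .$$

The first and last expressions are equal when $A$ is empty. Take expectations, and apply Jensen's inequality conditionally on $x\in A$ in the term of $x$. Using also $1-\xi\le e^{-\xi}$, we obtain

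$$\ln\mathbb E\prod_xF_x(I_x)\le-\sum_x\beta_x\int_0^{f_x}e^{-m_xu}\,du . \tag{12}$$

Let $J_x(u)=d_x^{-1}\ln(1-\beta_x+\beta_xe^{-d_xu})$. Convexity of the exponential gives $1-\beta_x+\beta_xe^{-d_xu}\ge e^{-\beta_xd_xu}$. Hence

$$-J_x'(u)=\frac{\beta_xe^{-d_xu}}{1-\beta_x+\beta_xe^{-d_xu}}\le\beta_xe^{-(1-\beta_x)d_xu}=\beta_xe^{-m_xu}.$$

Since $J_x(0)=0$, the right side of (12) is at most $\sum_xJ_x(f_x)$. This is the claim for $\ell=1$.

For $\ell>1$, condition on $A_1,\dots,A_{\ell-1}$ and apply the first case to $A_\ell$. This replaces $F_x$ by

$$\widetilde F_x(\cdot)=\big((1-\beta_x)F_x(\cdot,0)^{d_x}+\beta_xF_x(\cdot,1)^{d_x}\big)^{1/d_x}.$$

This function is positive and nonincreasing, and $\mathbb E\widetilde F_x^{d_x}=\mathbb EF_x^{d_x}$. Induction completes the proof. □

Let $\mathrm{KL}(\cdot\|\cdot)$ denote relative entropy between Bernoulli distributions, and define

$$g(\alpha)=\begin{cases}\dfrac{1}{2\alpha-1}\ln\dfrac{\alpha}{1-\alpha},&\alpha>1/2,\\[2mm]\dfrac1{2\alpha(1-\alpha)},&\alpha\le1/2 .\end{cases}$$

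Hoeffding [9, Theorem 1 and its proof] showed that

$$\inf_{0<t<\alpha}\frac{\mathrm{KL}(\alpha-t\,\|\,\alpha)}{t^2}=g(\alpha)\ge2 . \tag{13}$$

For $\alpha>1/2$ this is also the constant in the Kearns–Saul inequality [12], which Berend and Kontorovich [2] applied to the related missing mass problem.

**Theorem 5.** *For every dataset, all $k,\ell\ge1$ and $0<t<\alpha$,*

$$\Pr[R\le\alpha-t]\le\exp\Big(-(1-\beta)\max\Big\{\frac{g(\alpha)t^2}{\Gamma},\ \frac{\mathrm{KL}(\alpha-t\,\|\,\alpha)}{\max_x\Gamma_x}\Big\}\Big).$$

**Proof.** Let $A_j$ be the set of pairs found by table $j$. Then $m_x=N\Gamma_x$, so $d_x=NV_x$ with $V_x=\Gamma_x/(1-\beta)$. Let $R_x$ be the indicator that some table finds $x$, and put $\Lambda(u)=\ln\mathbb Ee^{u(\alpha-R_x)}$. For $\theta\ge0$, Lemma 2 with $F_x=e^{\theta(\alpha-R_x)/N}$ gives

$$\ln\mathbb Ee^{\theta(\alpha-R)}\le\frac1N\sum_x\frac{\Lambda(\theta V_x)}{V_x}. \tag{14}$$

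For $u\ge0$, the Legendre formula for a Bernoulli variable and (13) give

$$\Lambda(u)=\sup_{0\le\xi<\alpha}\{u\xi-\mathrm{KL}(\alpha-\xi\,\|\,\alpha)\}\le\frac{u^2}{4g(\alpha)} .$$

So (14) is at most $\theta^2\Gamma/(4g(\alpha)(1-\beta))$. Markov's inequality with $\theta=2g(\alpha)(1-\beta)t/\Gamma$ yields the first exponent.

Since $\Lambda$ is convex and $\Lambda(0)=0$, the ratio $\Lambda(u)/u$ is nondecreasing. So (14) is also at most $\Lambda(\theta V)/V$, where $V=\max_xV_x$. Optimizing over $\theta$ gives the exponent $\mathrm{KL}(\alpha-t\|\alpha)/V$. □

**Remark.** Lemma 2 allows pairs at different distances. It also allows any retrieval rule that is nondecreasing in $I_x$, such as a threshold on the number of collisions [5]. For independent, identically distributed tables, the same proof with Hoeffding's lemma, $\ln\mathbb Ee^{u(\mathbb ER_x-R_x)}\le u^2/8$, gives

$$\Pr[R\le\mathbb ER-t]\le\exp\Big(-2t^2N^2\Big/\sum_xd_x\Big).$$

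### 4.3. Consequences for $l_2$ distance

**Corollary 1.** *Fix $w/r$. In (b) and (c), suppose that $\alpha$ stays in a fixed compact subinterval of $(0,1)$.*

*(a) For the standard family and every dataset, $\operatorname{Var}R\le\alpha(1-\alpha)(4v/B_1+e^{-ck/2})$.*

*(b) For the standard family and any sequence of datasets with $k\to\infty$, we have $\operatorname{Var}R\to0$ if and only if $Q(Cr/k)\to0$ for every fixed $C>0$.*

*(c) Under the hypotheses of Theorem 2, if $k\ge2$ and $\beta\le1/5$, then*

$$\lim_{L\to\infty}\mathbb E_{\mathcal D}\operatorname{Var}R=\Theta\Big(\frac1N+\frac k{\ell n}\Big).$$

*(d) For the index of Theorem 3, with $\ell'$ tables from $\mathcal H_\varepsilon$, every dataset satisfies*

$$\operatorname{Var}R\le\frac14\Big(\frac1N+e^{-c'\varepsilon k}\Big),\qquad\Pr[R\le\alpha-t]\le\exp\Big(-\frac{2(1-\beta)t^2}{1/N+e^{-c'\varepsilon k}}\Big)\quad(0<t<\alpha).$$

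**Proof.** Part (a) combines Theorems 1 and 4.

In (b) we have $\beta\to0$, so by (4) and (8), $\operatorname{Var}R\to0$ exactly when $\Gamma\to0$. Take $\delta=Cr/k$ in (7). The factor on the left tends to $e^{-Cr/(pw)}>0$, which proves necessity. If the condition holds, the right side gives $\limsup\Gamma\le e^{-cC}$ for every $C$, which proves sufficiency.

Part (c) follows from Theorem 2, (8) and (9), since $\beta=\Theta(1/\ell)$. The limit exists by (10) and bounded convergence.

Part (d) follows from Theorems 3–5, since the new index has expected recall at least $\alpha$ and table collision probability at most $\beta$. □

For example, take $\varepsilon=k^{-2/3}$ in (d), with $\alpha$ bounded away from zero. The number of tables grows by a factor $1+O(k^{-1/3})$, and the variance is at most $1/N+e^{-c'k^{1/3}}$ on every dataset. A constant $\varepsilon$ gives decay exponential in $k$, as in (2), at the price of a factor $O(e^{\varepsilon^2k})$ in the number of tables.

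### 4.4. Sharpness

**Proposition 1.** *Fix $w,r,k,\ell$, an integer $M\ge1$ and a multiple $N$ of $M$. For the standard Euclidean family, there is a sequence of datasets with $|\mathcal D_r|=N$ along which the law of $R$ tends to that of $\mathrm{Bin}(M,\alpha)/M$, and*

$$v\to\frac{p(1-p)}M,\qquad\gamma\to p+\frac{1-p}M,\qquad\Gamma_x\to\beta+\frac{1-\beta}M\ \text{ for all }x .$$

**Proof.** Let $e_0,\dots,e_{2M}$ be orthonormal. For $1\le i\le M$ and $1\le j\le N/M$, take the pair

$$\{Le_{M+i}+j\delta e_0,\ \ Le_{M+i}+j\delta e_0+re_i\}.$$

If $L>r$ and $0<\delta<r/N$, these are the only pairs at distance $r$. Let $\delta\to0$ and $L\to\infty$. With probability tending to one, pairs with the same $i$ receive the same hash values. The shifts $La\cdot e_{M+i}+b$ modulo $w$ become independent and uniform, independently of $a\cdot e_1,\dots,a\cdot e_M$.

So the collision indicators under one function converge in law to $M$ independent Bernoulli$(p)$ variables, each repeated $N/M$ times. All the stated quantities are continuous functions of this finite law. □

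On these datasets $\operatorname{Var}R\to\alpha(1-\alpha)/M$ and $\kappa\to1/M$. We draw three conclusions.

First, the constants in (3) are optimal. Fix $\alpha$ and let $\beta\to0$, which can be arranged by increasing $\ell$ and adjusting $w$. Then $\Gamma\to1/M$, so the upper bounds in (8) and (9) are attained in the limit. Moreover,

$$\Pr[\mathrm{Bin}(M,\alpha)\le M(\alpha-t)]=e^{-M\,\mathrm{KL}(\alpha-t\|\alpha)+o(M)}\qquad(M\to\infty).$$

By (13), no constant larger than $g(\alpha)$ is possible in Theorem 5.

Second, $\Gamma$ cannot be replaced by $\gamma^k+1/N$. Fix $w/r$, take $M=2$ and $\ell=\lceil p^{-k}\rceil$, and let $k,N\to\infty$. Then $\alpha\to1-1/e$ and $\gamma^k+1/N\to0$, but $\operatorname{Var}R$ stays bounded away from zero. Taking $M$ arbitrary shows that the linear dependence on $v$ in Corollary 1(a) is also necessary.

Third, the difference matters at practical parameters. For $k=13$, $\ell=253$, $\alpha=0.9$ and $v=0.01$, Table 2 of [14] reports a proxy variance of $6.45\cdot10^{-5}$. Here $p\approx0.696$. Proposition 1 with $M=22$ gives arbitrarily large datasets with $v<0.01$ and $\operatorname{Var}R\approx4.1\cdot10^{-3}$, more than sixty times that value.

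## 5. Conclusion

The fluctuations of the recall rate are governed by the second moment of the recall of a single table. This quantity bounds the variance and the lower tail on every dataset, with optimal constants. When $k\ge2$ and $\beta\le1/5$, it determines the variance up to a factor depending only on the expected recall. For the standard Euclidean family with fixed $w/r$ and large $k$, the obstacle to concentration is a substantial fraction of pairs lying within $O(r/k)$ of one another. Adding more such pairs does not remove this obstacle, but a small amount of noise in the hash function does.

## References

[1] T.D. Ahle, Optimal Las Vegas locality sensitive data structures, in: FOCS, 2017; arXiv:1704.02054.

[2] D. Berend, A. Kontorovich, On the concentration of the missing mass, Electron. Commun. Probab. 18 (2013).

[3] M. Datar, N. Immorlica, P. Indyk, V.S. Mirrokni, Locality-sensitive hashing scheme based on p-stable distributions, in: SoCG, 2004, pp. 253–262.

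[4] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (4) (1992) 1893–1901.

[5] J. Gan, J. Feng, Q. Fang, W. Ng, Locality-sensitive hashing scheme based on dynamic collision counting, in: SIGMOD, 2012, pp. 541–552.

[6] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-k families of functions, arXiv:1205.1478.

[7] F. Gieringer, G. Last, Concentration inequalities for measures of a Boolean model, arXiv:1703.04971.

[8] P. Hall, Introduction to the Theory of Coverage Processes, Wiley, 1988.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13–30.

[10] P. Indyk, R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, in: STOC, 1998, pp. 604–613.

[11] S. Janson, Poisson approximation for large deviations, Random Struct. Algorithms 1 (1990) 221–229.

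[12] M. Kearns, L. Saul, Large deviation methods for approximate probabilistic inference, in: UAI, 1998.

[13] W.-K. Loh, S. Lee, Per-query recall guarantees for approximate nearest neighbor search in dynamic vector databases, arXiv:2611.07579, 2026.

[14] K. Lu, H. Wang, Y. Xiao, H. Song, Why locality sensitive hashing works: a practical perspective, Inf. Process. Lett. 136 (2018) 49–58.

[15] Q. Lv, W. Josephson, Z. Wang, M. Charikar, K. Li, Multi-probe LSH: efficient indexing for high-dimensional similarity search, in: VLDB, 2007, pp. 950–961.

[16] W. Mou, L. Wang, A refined analysis of LSH for well-dispersed data points, arXiv:1612.04571.

[17] R. Pagh, CoveringLSH: locality-sensitive hashing without false negatives, arXiv:1507.03225.

[18] R. Panigrahy, Entropy based nearest neighbor search in high dimensions, in: SODA, 2006.

[19] H. Wang, J. Cao, L. Shu, D. Rafiei, Locality sensitive hashing revisited: filling the gap between theory and algorithm analysis, in: CIKM, 2013, pp. 1969–1978.

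[20] A. Wei, Optimal Las Vegas approximate near neighbors in $\ell_p$, arXiv:1807.07527.
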